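# Overfitting of the Unregularized Neural HGR Estimator: Lower Bounds for Every Continuous Non-Polynomial Activation

Claude

*Autonomous unpublished manuscript*

## Abstract

Rényi minimization measures the dependence between a representation $U\in\mathbb R^p$ and a sensitive attribute $V\in\mathbb R^q$ by maximizing the sample correlation of two neural networks, $f(U)$ and $g(V)$. This estimator of the Hirschfeld-Gebelein-Rényi (HGR) coefficient is known to be consistent for suitably chosen networks. We study its error on $n$ samples, when the weights are bounded, the maximization is exact and no floor is imposed on the output variances.

If neither activation is infinitely differentiable, a fixed width already makes the estimator equal to one, almost surely, on data with densities. For any two continuous non-polynomial activations, one hidden layer, widths $m$ and $\ell$ above a multiple of $\log^2 n$, and $p\ge\log n$, there are independent variables on which the error is at least $\min\{1,\sqrt{pm\,\ell^{q+1}/n}\}$, up to a logarithmic factor. The sizes of the two networks therefore multiply. A ReLU network $f$ with a sine network $g$ overestimates by no more than this, again up to a logarithmic factor, whenever the attribute has a density bounded below on the unit ball. For a smooth network $g$ with $L$ hidden layers, the lower bound holds with $\ell^{L(q+1)}$.

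## 1 Introduction

A representation is fair, in the sense of demographic parity, when it is independent of the sensitive attribute. For continuous attributes, the HGR maximal correlation is an attractive way to measure departures from this goal. It lies in $[0,1]$, it vanishes only under independence, and it is a supremum that an adversary can be trained to compute.

Grari, El Hajouji, Lamprier and Detyniecki [1] use such an adversary on a multidimensional representation. Their guarantee has two parts. An approximation lemma provides networks whose population correlation is close to the HGR coefficient. An estimation lemma shows that, on a compact set of parameters, the empirical maximum is close to the population maximum beyond some sample size $N$. No value of $N$ is given.

One might hope to take $N$ proportional to the number of parameters, or at least to bound it in terms of the architecture and the size of the weights. We show how far these hopes can be realized. The obstacle is standardization. A correlation does not see the scale of a network, so bounded weights do not prevent $g$ from concentrating on a small group of samples. The network $f$ then only has to memorize that group.

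We obtain three results.

- If neither activation is $C^\infty$, the estimator equals one at a fixed width, for every sample size and all data with densities (Theorem 1).
- For all continuous non-polynomial activations, we bound the error from below by a product of the sizes of the two networks, when the attribute is uniform on a ball. If $f$ is not smooth, this holds for every representation with a density. In general it holds for an independent representation that is uniform on a sphere, with a loss of $n^{1/(p-1)}\log n$ (Theorem 2).
- For one hidden layer, the pair ReLU–sine matches this bound up to $\sqrt{\log n}$, for any law of the representation and any dependence (Theorem 3). At equal widths, this pair has critical width $n^{1/(q+2)}$, up to a logarithmic factor (Corollary 1).

## 2 Related Work

The neural HGR estimator was introduced in [2]. Its consistency proof in [1] follows the one for the mutual information estimator MINE [3]. For mutual information and other divergences, both statistical limitations [4] and finite-sample guarantees for bounded networks [5] are known. Those objectives are not divided by an estimated standard deviation. We know of no earlier finite-sample rate for the estimator of [1].

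Other estimators of maximal correlation are better understood. These include alternating conditional expectations [6], regularized kernel methods [7] and estimators on finite alphabets [8]. It is classical that unregularized canonical correlation degenerates on infinite-dimensional linear spaces [9]. For independent Gaussian vectors whose dimensions $d_1,d_2$ are small relative to $n$, the largest sample canonical correlation is about $\sqrt{d_1/n}+\sqrt{d_2/n}$ [10], so the two sizes add. Networks have finitely many parameters but do not form a linear space, and they behave differently from both cases. In least squares, the role of the ratio between uniform and $L^2$ norms is known for linear [11] and nonlinear [12] classes.

Several ingredients of our proofs come from earlier work. Polynomials were obtained as small-weight limits of smooth networks in [13, 14], and the effect of such limits on the leverage of Fourier sums is noted in [15]. Memorizing $p$ points with one hyperplane is Baum's idea [16]. Isolating a group of random points by one spherical cap appears in [17]. Lemma 5 is a variant of classical growth estimates for exponential sums [18], and the rescaling in Lemma 1 is modelled on Zalcman's [19]. For ReLU, Theorem 1 follows at once from hat functions. Its content is that every failure of smoothness has the same effect.

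## 3 Problem Statement

Let $\mathbb B^d$ be the closed unit ball of $\mathbb R^d$, and let $\mu$ be the uniform law on $\mathbb B^q$. We observe $n\ge2$ independent copies $(U_i,V_i)$ of $(U,V)\in\mathbb B^p\times\mathbb B^q$. The target is
$$\mathrm{HGR}(U,V)=\sup_{f,g}\rho(f(U),g(V)),$$
where $\rho$ is Pearson's correlation and $f(U),g(V)$ have finite positive variance.

Fix a weight bound $R>0$. A neuron is a map $x\mapsto\sigma(w\cdot x+b)$ with $|w|\le R$ and $|b|\le R$. A network outputs an affine function of its last hidden layer. We leave the output weights free, since rescaling them does not change a correlation.

An activation is *admissible* if it is continuous and is not a polynomial on $(-R,R)$. This is the usual condition for universal approximation [13]. An activation is *smooth* if it is $C^\infty$ on $(-R,R)$.

**Definition 3.1.** Let $f$ range over networks with activation $\sigma_f$ and one hidden layer of width $m$. Let $g$ range over networks with activation $\sigma_g$ and $L$ hidden layers of width $\ell$. The neural HGR estimator is
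$$\widehat H_n=\sup_{f,g}\rho_n(f(U),g(V)).$$
Here $\rho_n$ is the sample correlation, and the supremum is over pairs with positive sample variances. It is zero if there is no such pair.

Since $\rho_n$ is continuous, any nonconstant limit of vectors $(f(U_i))_i$ or $(g(V_i))_i$ may be used in a lower bound.

Adding a hidden layer cannot decrease $\widehat H_n$ if its activation has a nonzero derivative at some $b\in(-R,R)$. Indeed, $(\sigma(b+tf)-\sigma(b))/(t\sigma'(b))\to f$ as $t\to0$.

## 4 Theoretical Properties

This section states the lower bounds and compares them with the consistency theorem of [1]. The proofs are in the Appendix.

### 4.1 Non-smooth activations

Our first lemma says that any lack of smoothness lets a fixed number of neurons single out one point among arbitrarily many.

**Lemma 1 (isolation).** *Let $\sigma$ be continuous but not $C^r$ on $(-R,R)$. Fix $n$ and $x_0\in[-1,1]$. For almost every $(x_1,\dots,x_n)\in[-1,1]^n$, there are networks $h_k$ with one hidden layer of width $2r+4$ such that $h_k(x_0)=1$ and $h_k(x_i)\to0$ for $1\le i\le n$.*

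Both networks can then single out the same sample.

**Theorem 1.** *Suppose that $\sigma_f,\sigma_g$ are continuous and that neither is $C^r$ on $(-R,R)$. Let $L=1$ and $m,\ell\ge2r+4$. If the first coordinates of $U$ and $V$ have densities, then almost surely $\widehat H_n=1$ for all $n\ge2$.*

The theorem covers ReLU, ELU and spline activations with a knot in $(-R,R)$. By the remark on added layers, it also covers the ReLU–ReLU and ReLU–tanh architectures listed in [1].

### 4.2 Arbitrary activations

Smooth networks reach polynomials instead of spikes. The next lemma is standard [13, 14].

**Lemma 2 (polynomials).** *Let $\sigma$ be smooth and admissible, and let $Q_1,\dots,Q_L$ be polynomials of degree less than $\ell$. For every $w$, the function $Q_L\circ\dots\circ Q_1(w\cdot x)$ is a uniform limit on the ball of networks with $L$ hidden layers of width $\ell$.*

We consider two settings, each with a loss factor $\Lambda$.

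- **(a)** $\sigma_f$ is not smooth, and $\theta\cdot U$ has a density for every unit vector $\theta$. The dependence between $U$ and $V$ is arbitrary. Put $\Lambda=1$.
- **(b)** $\sigma_f$ is any admissible activation, $p\ge2$, and $U$ is uniform on the unit sphere and independent of $V$. Put $\Lambda=n^{2/(p-1)}\log^2n$.

The third lemma counts the samples that $f$ can memorize.

**Lemma 3 (memorization).** *Let $\sigma_f$ be admissible and $\varepsilon\in(0,1)$. There are $c_0,C>0$, depending only on $\sigma_f,R,\varepsilon$, with the following property. Let $n\ge C$, $m\ge C\Lambda$ and $k=\lfloor c_0pm/\Lambda\rfloor$. For $I\subset\{1,\dots,n\}$ with $|I|\le k$, consider the event that some network $f$ satisfies*
$$\max_i|f(U_i)-\mathbf 1_I(i)|\le2n^{-2}.$$
*In setting (a), almost surely this holds for all such $I$. In setting (b), it holds for each fixed $I$ with probability at least $1-\varepsilon$.*

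The fourth lemma shows that $g$ can imitate the indicator of a very small set.

**Lemma 4 (concentration).** *Let $\sigma_g$ be smooth and admissible, and let $\varepsilon\in(0,1)$. There are $c_1,C_1>0$, depending only on $q,L,\varepsilon$, with the following property. For each integer $2\le j\le\ell/C_1$, there are a set $E\subset\mathbb B^q$ and a uniform limit $G$ of networks $g$ such that*
$$c_1\le j^{L(q+1)}\mu(E)\le C_1,\qquad |G|\le2,\qquad G\ge1\text{ on }E,\qquad\int G^2d\mu\le(1+\varepsilon)\mu(E).$$

Letting $f$ memorize samples that fall in $E$ gives the main bound.

**Theorem 2.** *Fix $R,q,L$, admissible activations $\sigma_f,\sigma_g$, and $\eta\in(0,1)$. If $L\ge2$, assume that $\sigma_g$ is smooth. There are $c,C>0$, depending only on these choices, with the following property. Let $V$ have law $\mu$, assume (a) or (b), and let $n,\ell\ge C$ and $m\ge C\Lambda$. Then, with probability at least $1-\eta$,*
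$$\widehat H_n\ \ge\ \min\left\{1-\eta,\ c\sqrt{\frac{p\,m\,\ell^{L(q+1)}}{\Lambda\,n}}\right\}.$$

Under independence the true coefficient is zero, so this quantity is entirely error. If $p\ge\log n$, then $\Lambda=O(\log^2n)$ in (b).

For example, take a scalar attribute and equal widths. With $L=1$, the adversary has order $pm$ parameters but needs order $pm^3/\Lambda$ samples. A second smooth layer in $g$ raises the requirement to $pm^5/\Lambda$.

### 4.3 Comparison with the consistency theorem

These bounds do not contradict [1]. The appendix of [1] requires every network in the compact parameter set to be nonconstant. By compactness, this amounts to a positive floor on the variances.

To compare the results, bound the output weights by $R$ as well. Let $\Theta_t$ be the set of parameters for which both population variances are at least $t>0$. This set is compact, and the estimation lemma of [1] applies to it. Almost surely the samples lie in the support of their law, so a network with positive sample variance has positive population variance. Hence the estimator over $\Theta_t$ increases to $\widehat H_n$ as $t\downarrow0$.

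For each $n$, our bounds therefore hold, with an arbitrarily small loss, for a family covered by that lemma. Under the assumptions of Theorem 1, its sample size $N$ has no bound in terms of the architecture, the weight bound and the accuracy. Under those of Theorem 2, any such bound is at least of order $pm\ell^{L(q+1)}/\Lambda$.

## 5 Method

We now give an adversary that attains the lower bound when $L=1$. It keeps a ReLU network on the representation and uses a sine or exponential network on the attribute. For these two activations, the polynomials of Lemma 2 account for all the concentration that is possible.

**Lemma 5 (effective degree).** *Let $\sigma_g\in\{\sin,\exp\}$, $L=1$ and $N\ge120(2\ell+1)\max(R,1)$. Every network $g$ and its Taylor polynomial $G$ of degree $N$ at the origin satisfy*
$$\|g-G\|_\infty\le3^{-N}\|g\|_\infty,$$
*where the norms are taken on $\mathbb B^q$.*

**Theorem 3.** *Let $\sigma_f$ be ReLU, $\sigma_g\in\{\sin,\exp\}$, $L=1$ and $\ell\ge\log n$. Suppose that $V$ has a density at least $1/\kappa$ with respect to $\mu$. The joint law is otherwise arbitrary. Then, with probability at least $1-n^{-2}$,*
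$$\widehat H_n\ \le\ \mathrm{HGR}(U,V)+C\sqrt{\frac{p\,m\,\ell^{q+1}\log n}{n}},$$
*where $C$ depends only on $q,R,\kappa$.*

By setting (a) of Theorem 2, this is sharp up to $\sqrt{\log n}$ in every dimension $p$. By setting (b), when $p\ge\log n$ and $m\ge C\log^2n$, no other admissible pair improves the worst-case overestimation by more than a factor $O(\log^{3/2}n)$.

**Corollary 1.** *Fix a joint law for which $U$ has a density and $V$ has law $\mu$. Use the activations of Theorem 3, with $L=1$ and $m=\ell=m_n\ge\log n$.*

1. *If $m_n^{q+2}\log n/n\to0$, then $\widehat H_n\to\mathrm{HGR}(U,V)$ almost surely.*
2. *If $m_n^{q+2}/n\to\infty$, then $\widehat H_n\to1$ in probability.*

## 6 Conclusion

For shallow networks, an attribute uniform on a ball and $p\ge\log n$, the best worst-case overestimation over all admissible activations is $\min\{1,\sqrt{pm\ell^{q+1}/n}\}$. This holds up to logarithmic factors, for widths above a multiple of $\log^2n$. Two non-smooth activations give no guarantee at all.

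Three questions remain open: the exact rate for a smooth $f$ when $p$ is small, whether a tanh network $g$ attains the bound, and a matching upper bound for deep networks.

## 7 Broader Impact

An audit based on an in-sample HGR value can report strong dependence for a perfectly fair representation. Our results concern the exact maximum analysed in [1], and gradient training may stop well before reaching it. They do not apply to evaluation on held-out data, or to a fixed variance floor combined with bounded output weights. Adding a constant to the sample variances, as in the algorithm of [1], does not change the supremum while the output weights remain free.

## 8 Appendix

### 8.1 Proofs for non-smooth activations

**Proof of Lemma 1.**

*Step 1: bounded functions that equal one at the origin and tend weakly to zero.* Put $s=r+1$. For $t>0$, let
$$\psi_t(y)=\sum_{j=0}^s(-1)^{s-j}\binom sj\sigma(y+jt).$$
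Choose compact intervals $J_0\subset\operatorname{int}J$ and $J\subset(-R,R)$ such that $\sigma$ is not $C^r$ on $\operatorname{int}J_0$. We only use $t$ small enough that $J+[0,st]\subset(-R,R)$.

As $t\to0$, we have $t^{-s}\sup_{J_0}|\psi_t|\to\infty$. Indeed, $t^{-s}\psi_t\to\sigma^{(s)}$ as distributions. A bounded subsequence would give $\sigma^{(s)}\in L^\infty(\operatorname{int}J_0)$, and $\sigma$ would be $C^r$ there.

Let $d(y)$ be the distance from $y$ to $\partial J$. Let $y_t$ maximize $d(y)^s|\psi_t(y)|$ on $J$, and put $\delta_t=d(y_t)/2$. Since $d$ is bounded below on $J_0$,
$$(\delta_t/t)^s|\psi_t(y_t)|\to\infty.\tag{1}$$
Define $\varphi_t(z)=\psi_t(y_t+\delta_tz)/\psi_t(y_t)$ for $|z|\le1$. Then $\varphi_t(0)=1$, and the maximality of $y_t$ gives $|\varphi_t|\le2^s$.

For $\chi\in C_c^\infty(-1,1)$, moving the finite difference onto $\chi$ gives
$$\left|\int\varphi_t\chi\right|\le\frac{(t/\delta_t)^s\,\|\chi^{(s)}\|_1\,\sup_{[-R,R]}|\sigma|}{|\psi_t(y_t)|}.$$
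This tends to zero by (1). Since the $\varphi_t$ are uniformly bounded, $\int\varphi_t\chi\to0$ for every $\chi\in L^1(-1,1)$.

*Step 2: almost every point can be isolated.* Let $\mathcal N$ be the set of networks of width $2(s+1)=2r+4$ whose pre-activations lie in $[-R,R]$ for all inputs in $[-2,2]$. Call $z\in[-2,2]$ *tied* to $z_1,\dots,z_n\in[-2,2]$ if, for some integer $A$,
$$|h(z)|\le A\max_i|h(z_i)|\qquad\text{for all }h\in\mathcal N.\tag{2}$$
For each $A$, condition (2) defines a closed set of tuples.

Fix $z_1,\dots,z_n$ and $A$. Suppose that the set $E$ of points satisfying (2) has positive measure. Choose $z\in E$ such that every neighbourhood of $z$ meets $E$ in positive measure, and put $h_t(x)=\varphi_t((x-z)/4)$. Take a sequence $t\to0$ along which all the bounded values $h_t(z_i)$ converge.

Each difference $h_t-h_{t'}$ belongs to $\mathcal N$. By (2), the sequence converges uniformly on $E$. Its limit is continuous on $E$ and equals one at $z$. By Step 1, the limit also vanishes almost everywhere on $E$. This contradicts the choice of $z$.

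By Fubini's theorem, the tied tuples form a null subset of $[-2,2]^{n+1}$. Hence, for almost every $(x_1,\dots,x_n)$, there is $u\in[-1,1]$ such that $x_0+u$ is not tied to $x_1+u,\dots,x_n+u$. Take functions violating (2) with $A\to\infty$, scale them to equal one at $x_0+u$, and translate them by $u$. Their pre-activations lie in $[-R,R]$ on $[-1,1]$, so their weights and biases are bounded by $R$. ∎

**Proof of Theorem 1.** Condition on $U_1$ and apply Lemma 1 to the first coordinates of the $U_i$. Almost surely, $e_1=(1,0,\dots,0)$ is a limit of vectors $(f(U_i))_i$. The same holds for $g$. Thus $\widehat H_n\ge\rho_n(e_1,e_1)=1$. Intersect these events over $n$. ∎

### 8.2 Proofs for arbitrary activations

**Proof of Lemma 2.** The derivative $\sigma^{(\ell-1)}$ is nonzero on some subinterval of $(-R,R)$. By Rolle's theorem, each lower derivative has finitely many zeros there. So there is $b\in(-R,R)$ with $\sigma^{(k)}(b)\ne0$ for all $k<\ell$.

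For any bounded function $h$ and any $k<\ell$,
$$t^{-k}\sum_{j=0}^k(-1)^{k-j}\binom kj\sigma(b+jth)\longrightarrow\sigma^{(k)}(b)\,h^k$$
uniformly as $t\to0$. Thus the $\ell$ functions $\sigma(b+jth)$, $0\le j<\ell$, suffice to approximate any polynomial in $h$ of degree less than $\ell$.

If $h$ is a linear function or the output of a fixed network, these functions are neurons of the next layer. They respect the weight bound for small $t$. Induction on $L$ finishes the proof. ∎

**Proof of Lemma 3.** We split $I$ into groups, approximate the indicator of each group, and add the resulting networks.

*Setting (a).* Let $\sigma_f$ fail to be $C^r$. For a nonempty set $J$ of at most $p$ indices, choose measurably a unit vector $\theta$, depending only on $(U_j)_{j\in J}$, such that $\theta\cdot U_j$ is constant on $J$. Given these points, the other projections $\theta\cdot U_i$ are independent and have densities. By Lemma 1, almost surely $2r+4$ neurons approximate $\mathbf 1_J$ arbitrarily well.

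There are finitely many sets $J$, so this holds for all of them at once. Any $I$ then needs at most $(2r+4)\lceil k/p\rceil$ neurons. This is at most $m$ for small $c_0$ and large $C$.

The same argument covers setting (b) when $\sigma_f$ is not smooth. From now on, assume (b) with $\sigma_f$ smooth.

*Setting (b), $p\ge96\log n$.* Use groups of size at most $s=\lfloor p/(96\log n)\rfloor$. For a group $J$, put $w_J=\sum_{j\in J}U_j$. Then
$$w_J\cdot U_i=\mathbf 1_J(i)+\sum_{j\in J\setminus\{i\}}U_j\cdot U_i.$$
Given $U_i$, the summands are independent, with moment generating functions at most $e^{t^2/(2p)}$. Their sum exceeds $1/4$ in absolute value with probability at most $2e^{-p/(32s)}\le2n^{-3}$. So, with probability at least $1-2/n$, we have $|w_J\cdot U_i-\mathbf 1_J(i)|\le1/4$ for all groups and all $i$.

Let $d=\lceil54\log n\rceil$ and consider the polynomial
$$S(x)=\Pr\big\{\mathrm{Bin}\big(d,(4x+1)/6\big)>d/2\big\}.$$
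By Hoeffding's inequality, $S$ is within $e^{-d/18}\le n^{-3}$ of zero on $[-1/4,1/4]$, and within the same distance of one on $[3/4,5/4]$. Hence $\sum_JS(w_J\cdot U_i)$ is within $n^{-2}$ of $\mathbf 1_I(i)$.

By Lemma 2, this sum can be approximated arbitrarily well with
$$(d+1)\lceil k/s\rceil=O\big(k\log^2n/p+\log n\big)$$
neurons. This is at most $m$ for small $c_0$ and large $C$.

*Setting (b), $p<96\log n$.* Use singleton groups. A spherical cap of angle $\alpha$ has measure at most $\alpha^{p-1}$, because $\int_0^\pi\sin^{p-2}\ge2/(p-1)$. Take $\alpha=(\varepsilon n^{-2})^{1/(p-1)}\le1$. With probability at least $1-\varepsilon$, we have $U_i\cdot U_j\le\cos\alpha$ for all $i\ne j$.

Let $\lambda$ be the increasing affine map from $[-1,\cos\alpha]$ onto $[-1,1]$. Then $\lambda(1)=1+2\tan^2(\alpha/2)\ge\cosh(\alpha/2)$. Let $T_d$ be the Chebyshev polynomial of degree $d=\lceil8\log n/\alpha\rceil$, and put $S=(T_d\circ\lambda)/T_d(\lambda(1))$. We have $S(1)=1$, and $|S|\le2e^{-d\alpha/2}\le n^{-3}$ on $[-1,\cos\alpha]$.

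Thus $\sum_{j\in I}S(U_j\cdot U_i)$ is within $n^{-2}$ of $\mathbf 1_I(i)$. By Lemma 2, each term needs $d+1=O_\varepsilon(n^{2/(p-1)}\log n)=O_\varepsilon(\Lambda/p)$ neurons. The total is at most $m$ for small $c_0$. ∎

**Proof of Lemma 4.** In this proof, $c$ and $C$ depend only on $q$ and $L$.

*Step 1: one layer.* Define the Fejér polynomial $F$, of degree $j-1$, by
$$F(\cos\phi)=\left(\frac{\sin(j\phi/2)}{j\sin(\phi/2)}\right)^2=\frac1{j^2}\sum_{a,b=0}^{j-1}\cos((a-b)\phi).$$
Let $y=\cos\phi\in[0,1]$ and $z=j^2(1-y)$. We claim that $F(y)\le(1+z/20)^{-1}$.

If $z\ge4$, this follows from $F(y)\le2/z$. If $z<4$, then $j\phi<\pi$. Using $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$, we get
$$1-F(y)\ge\frac{2\phi^2}{\pi^2}\cdot\frac{j^2-1}{6}\ge\frac z{20},$$
which proves the claim.

The polynomial $Q(y)=yF(y)$ has degree $j$ and satisfies $Q(1)=1$. On $[0,1]$,
$$0\le Q(y)\le M_\Gamma(y):=\frac{y}{y+\Gamma(1-y)},\qquad\Gamma=1+j^2/20.$$

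*Step 2: composition.* The maps $M_\Gamma$ are increasing on $[0,1]$ and satisfy $M_\Gamma\circ M_{\Gamma'}=M_{\Gamma\Gamma'}$. Let $P$ be the $L$-fold composition of $Q$, which has degree $N=j^L$. Then
$$0\le P(y)\le\min\left\{1,\frac{C}{N^2(1-y)}\right\}.$$
Markov's inequality for polynomials gives $|P'|\le2N^2$ on $[0,1]$. Hence $P(y)\ge1/2$ when $1-y\le1/(4N^2)$.

Regard $P$ as a function on $\mathbb B^q$ through $y=(1+v_1)/2$. For $0<t\le1$, the measure $\mu(1-y\le t)$ is of order $t^{(q+1)/2}$. Put $\omega=N^{-(q+1)}$. For $0<s\le1$ we obtain
$$\mu(P\ge1/2)\ge c\omega,\qquad\mu(P\ge s)\le C\omega s^{-(q+1)/2},\qquad\int P^{2q}d\mu\le C\omega.\tag{3}$$

*Step 3: sharpening.* Split $[1/4,1/2)$ into $D$ intervals of length $\delta=1/(4D)$. By (3), one of them, $[\theta-\delta,\theta)$, satisfies $\mu(\theta-\delta\le P<\theta)\le C\omega/D$. Put $E=\{P\ge\theta\}$. Then $c\omega\le\mu(E)\le C\omega$.

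Let $\chi$ equal zero on $[0,\theta-\delta]$, equal one on $[\theta,1]$, and be linear in between. Approximate $(1+\delta/2)\chi(x)/x^q$ within $\delta/2$ by a polynomial, and multiply by $x^q$. The resulting polynomial $S$ satisfies
$$|S|\le1+\delta\text{ on }[0,1],\qquad S\ge1\text{ on }[\theta,1],\qquad|S(x)|\le\delta x^q\text{ on }[0,\theta-\delta].$$
Since $\theta$ takes only $D$ values, $\deg S$ is bounded in terms of $D$ and $q$.

Put $G=S\circ P$. By (3),
$$\int G^2d\mu\le(1+\delta)^2\big(\mu(E)+C\omega/D\big)+C\delta^2\omega.$$
This is at most $(1+\varepsilon)\mu(E)$ for $D$ large in terms of $q,L,\varepsilon$. Finally, take $C_1>\deg S$. Then $Q$ and $S\circ Q$ have degree less than $\ell$, and Lemma 2 applies to $G$. ∎

**Proof of Theorem 2.** Put $\varepsilon=\eta/10$, and take $k$ from Lemma 3. By increasing $C$, we may assume that $k$ exceeds any prescribed constant.

We first bound the effect of the error in Lemma 3. If $1\le|I|<n$, the centred version of $\mathbf 1_I$ has Euclidean norm at least $1/\sqrt2$. The error has norm at most $2n^{-3/2}$. So replacing $\mathbf 1_I$ by $(f(U_i))_i$ changes any sample correlation by at most $6n^{-3/2}$.

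If $\sigma_g$ is not smooth, then $L=1$. Take $I=\{1\}$ and apply Lemma 1 to $g$. This gives $\widehat H_n\ge1-6n^{-3/2}$ with probability at least $1-\varepsilon$, which suffices.

Now let $\sigma_g$ be smooth, and put $\gamma=L(q+1)$. Apply Lemma 4 with
$$j=\min\big\{\lfloor\ell/C_1\rfloor,\ \lfloor(c_1\varepsilon^3n)^{1/\gamma}\rfloor\big\}.$$
For large $n$ and $\ell$, we have $j\ge2$ and $2\mu(E)\le\varepsilon^2$. The expected number $\nu=n\mu(E)$ of samples in $E$ satisfies
$$\varepsilon^{-3}\le\nu\le C_2\max\{1,n\ell^{-\gamma}\},\tag{4}$$
where $C_2$ depends only on $q,L,\varepsilon$. We may assume $k>C_2$.

The actual number $n_E$ of samples in $E$ has variance at most $\nu$. The sum $\sum_iG(V_i)^2$ has mean at most $(1+\varepsilon)\nu$ and variance at most $8\nu$. By Chebyshev's inequality, with probability at least $1-9\varepsilon$,
$$n_E\ge(1-\varepsilon)\nu,\qquad\sum_iG(V_i)^2\le(1+2\varepsilon)\nu.$$
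On this event $n_E<n$, and the sample mean of $G$ has absolute value at most $\varepsilon$.

Let $I$ consist of the first $\min(k,n_E)$ indices with $V_i\in E$. Since $G\ge1$ on $E$,
$$\rho_n(\mathbf 1_I,G(V))\ge(1-\varepsilon)\sqrt{\frac{|I|}{(1+2\varepsilon)\nu}}.\tag{5}$$
If $|I|\ge(1-\varepsilon)\nu$, the right side is at least $1-3\varepsilon$. Otherwise $|I|=k<\nu$. Then (4) gives $\nu\le C_2n\ell^{-\gamma}$, and the right side of (5) is at least
$$\frac12\sqrt{\frac k\nu}\ \ge\ c\sqrt{\frac{pm\ell^\gamma}{\Lambda n}}.$$

The set $I$ depends only on the $V_i$. Lemma 3 therefore applies in both settings, with failure probability at most $\varepsilon$. Since $\sqrt{k/\nu}\ge n^{-1/2}$, the loss of $6n^{-3/2}$ is absorbed in both cases for large $n$. ∎

### 8.3 Proofs for the upper bound

**Proof of Lemma 5.** Fix a unit vector $\theta$ and put $h(x)=g(x\theta)$. Its Taylor polynomial of degree $N$ is $T(x)=G(x\theta)$.

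Let $M=2\ell+1$. The function $h$ is a combination of $M$ exponentials $e^{\lambda_jx}$, with complex $|\lambda_j|\le R$. Hence $\prod_j(\frac{d}{dx}-\lambda_j)h=0$. Put
$$\Omega=2M\max(R,1),\qquad A=\max_{k<M}|h^{(k)}(0)|\,\Omega^{-k}.$$
We have $\sum_{i=1}^M\binom Mi(R/\Omega)^i\le e^{1/2}-1<1$. The differential equation then gives $|h^{(k)}(0)|\le A\Omega^k$ for all $k$, by induction. Since $N\ge60\Omega$,
$$\sup_{[-1,1]}|h-T|\le A\sum_{k>N}\frac{\Omega^k}{k!}\le A\,40^{-N}e^{40\Omega}\le20^{-N}A.\tag{6}$$

For $k<M$ we have $k!\le\Omega^k$, so $A$ is at most the largest absolute coefficient of $T$. Cauchy's estimate and Bernstein's growth bound for polynomials give
$$A\le\max_{|z|=1}|T(z)|\le3^N\sup_{[-1,1]}|T|\le3^N\big(\|g\|_\infty+20^{-N}A\big).$$
Hence $A\le2\cdot3^N\|g\|_\infty$. Substituting this in (6) proves the lemma. ∎

**Proof of Theorem 3.** We use two published inequalities.

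- *Matrix Bernstein* [20]. Let $X_1,\dots,X_n$ be i.i.d. vectors of dimension at most $n$, with $|X_i|^2\le K$ and $\Sigma=\mathbb EX_1X_1^\top$. Put $\delta=\sqrt{K\log n/n}$. With probability at least $1-n^{-2}/4$,
$$\Big\|\frac1n\sum_iX_iX_i^\top-\Sigma\Big\|\le C\big(\|\Sigma\|^{1/2}\delta+\delta^2\big).$$
- *Hilbert-space Hoeffding* [21]. Independent centred vectors with $|\zeta_i|\le b_i$ satisfy
$$\Pr\Big\{\Big|\sum_i\zeta_i\Big|\ge t\Big\}\le2\exp\Big(-\frac{t^2}{2\sum_ib_i^2}\Big).$$

*Step 1: polynomial features.* Let $N$ be the smallest integer allowed in Lemma 5. Then $N\le C\ell$, and $3^{-N}\le n^{-2}$ because $\ell\ge\log n$.

The law $\mu$ is the projection of the uniform law on the sphere $S^{q+1}\subset\mathbb R^{q+2}$ onto $q$ coordinates. Polynomials of degree at most $N$ on that sphere form a rotation-invariant space of dimension $D_N\le CN^{q+1}$. The diagonal of its reproducing kernel is therefore constant and equal to $D_N$. So every polynomial $G$ of degree at most $N$ on $\mathbb B^q$ satisfies
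$$\|G\|_\infty^2\le D_N\int G^2d\mu\le K\,\mathbb EG(V)^2,\qquad K:=\kappa D_N\le C\ell^{q+1}.$$

Let the vector $\Phi$ list an orthonormal basis, under the law of $V$, of the centred polynomials of degree at most $N$. Then $|\Phi|^2\le K$, and $\Phi$ has at most $K$ entries.

Put $\delta=\sqrt{K\log n/n}$ and $\Delta=\sqrt{pm}\,\delta$. We may assume that $\Delta$ is below a small constant, since otherwise the theorem follows from $\widehat H_n\le1$.

Write $H=\mathrm{HGR}(U,V)$ and $\Psi(U)=\mathbb E[\Phi(V)\mid U]$. Then $|\Psi|^2\le K$, and the definition of $H$ gives $\|\mathbb E\Psi\Psi^\top\|\le H^2$. Apply matrix Bernstein to $\Psi$ and to $\Phi$, and Hoeffding to the sample mean of $\Phi$. With probability at least $1-3n^{-2}/4$, every unit vector $\beta$ satisfies
$$\Big(\frac1n\sum_i(\beta\cdot\Psi(U_i))^2\Big)^{1/2}\le H+C\delta,\qquad\operatorname{sd}_n(\beta\cdot\Phi(V))\ge1-C\delta,\tag{7}$$
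where $\operatorname{sd}_n$ is the sample standard deviation.

*Step 2: the ReLU network.* Condition on $U_1,\dots,U_n$. The vectors $\xi_i=\Phi(V_i)-\Psi(U_i)$ are independent and centred, with norm at most $2\sqrt K$.

By Sauer's lemma, one neuron has at most $(n+1)^{p+1}$ activation patterns on the sample. Once all $m$ patterns are fixed, the centred vector $(f(U_i))_i$ lies in a subspace of dimension at most $m(p+1)$. Take a $1/2$-net of the unit sphere of each such subspace. Together these nets have at most $(5(n+1))^{m(p+1)}$ points.

The norm of the linear map $a\mapsto\sum_ia_i\xi_i$ on a subspace is at most twice its maximum on the net. By Hoeffding's inequality and a union bound, with probability at least $1-n^{-2}/4$,
$$n^{-1/2}\Big|\sum_ia_i\xi_i\Big|\le C\Delta\tag{8}$$
for every centred unit vector $a$ obtained from a network $f$.

*Step 3: conclusion.* Let $g$ be a nonconstant network, with Taylor polynomial $G$. Subtract a constant from both so that $\mathbb EG(V)=0$. By Lemma 5, $G\ne0$, so we may rescale to get $G=\beta\cdot\Phi$ with $|\beta|=1$. Lemma 5 then gives
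$$\|g-G\|_\infty\le2n^{-2}\sqrt K\le C\delta.$$
By (7), (8) and the Cauchy–Schwarz inequality,
$$\rho_n(f(U),g(V))=\frac{n^{-1/2}\sum_ia_ig(V_i)}{\operatorname{sd}_n(g(V))}\le\frac{H+C\Delta}{1-C\delta}\le H+C'\Delta.$$
This holds for all $f$ and $g$ at once. ∎

**Proof of Corollary 1.** Part 2 follows from setting (a) of Theorem 2, since $\eta$ is arbitrary.

For part 1, Theorem 3 and the Borel–Cantelli lemma give $\limsup\widehat H_n\le\mathrm{HGR}(U,V)$ almost surely.

For the reverse inequality, both network classes are dense in the continuous functions as the width grows. For ReLU this is [13], because homogeneity removes the weight bound. For sine and exponential networks it follows from Lemma 2, because powers of linear forms span all polynomials. The classes are thus dense in the two $L^2$ spaces. For each $\varepsilon>0$, some fixed pair of networks therefore has population correlation above $\mathrm{HGR}(U,V)-\varepsilon$. This pair is available for all large $n$, and the strong law of large numbers gives $\liminf\widehat H_n\ge\mathrm{HGR}(U,V)-\varepsilon$ almost surely. ∎
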